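# The Satellite Model with a Hard-Decision Eavesdropper: Secret-Key Capacity Within a Logarithmic Gap, and the Price of Quantization at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key (SK) agreement with unlimited two-way public discussion in the satellite model, where Alice, Bob, and Eve observe a uniform bit through independent channels. Let Alice and Bob have arbitrary symmetric channels, and let Eve have a binary symmetric channel with crossover probability $\gamma$. We prove that the SK capacity lies between $I-\gamma\ln(1+I/\gamma)-11\gamma$ and $I$ nats, where $I=I(X;Y|Z)$. The capacity is therefore asymptotic to $I$ whenever $I/\gamma\to\infty$. This includes cases where Eve's error probability is smaller than those of both parties by an unbounded factor.

We apply the result to Gaussian channels with antipodal inputs of amplitude $w\to\infty$, where the noise variance of Alice and Bob is a fixed multiple $Q>1$ of Eve's. Against a hard-decision Eve, we find the capacity to first order for $Q\le2$ if Alice and Bob use one-bit quantizers, and for $Q<8$ if they do not. The capacity has the same exponent as Eve's equivocation if and only if $Q\le2$ and $Q\le8$, respectively, so quantization costs 6 dB in $Q$. Against an Eve who does not quantize, we find the unquantized capacity to first order for $Q<4$, and we show that quantization loses a factor exponential in $w^2$ for $2<Q\le21$.

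## I. Introduction

In the source model for secret key (SK) agreement, Alice, Bob, and an eavesdropper Eve observe independent and identically distributed (i.i.d.) copies of random variables $X$, $Y$, and $Z$. Alice and Bob then talk in public to obtain a key that Eve does not know [1], [2]. The one-way SK capacity is determined in [2], and weak and strong secrecy are shown to give the same capacity in [3]. With two-way discussion the capacity is known only for special sources, such as Markov chains. It is at most $I(X;Y|Z)$, and sharper upper bounds are given in [4], [5]. Positivity is characterized in multi-letter form in [6]. A source with zero capacity and positive intrinsic information was recently found in [7].

The basic example is the satellite model of [1], in which a uniform bit reaches the three parties through independent binary symmetric channels (BSCs). If Eve's channel is the best of the three, one-way communication yields no key, but two-way communication does [1], [4]. Advantage distillation protocols for this case are studied in [1], [8]–[10]. The order of magnitude of the capacity, as the ratio of Eve's channel capacity to those of Alice and Bob grows, is found in [11]. These results settle positivity and scaling. We know of no earlier result that gives the capacity to first order when Eve's channel is much less noisy than both others.

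For additive white Gaussian noise (AWGN) channels, a protocol that uses soft information is shown numerically in [12] to outperform the hard-decision repetition protocol. That comparison concerns two protocols rather than two capacities. Günlü, Maurer, and Ribeiro [13] prove that the capacity with one-bit quantizers is $O(1/Q^2)$, where $Q$ is the ratio of the noise variances. They conjecture that the unquantized capacity behaves differently and decays at most linearly in $Q$. The linear law does not hold (Remark 3), but we show that the two capacities do differ, by an exponential factor, at high signal-to-noise ratio (SNR).

Our main result is that, against a hard-decision Eve, the bound $I(X;Y|Z)$ is achievable up to a logarithmic loss per error that Eve makes. The result holds uniformly over all symmetric channels for Alice and Bob. In the BSC model it gives the capacity to first order whenever all errors are rare and an error by Eve is much more likely than a *simultaneous* error by Alice and Bob.

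The protocol compares parities of long blocks and then adds noise. Block parity comparisons are classical [8], [14]. So is the addition of noise [15], also in combination with advantage distillation [16]. One step of our analysis uses the entropy continuity idea of [17]. What is new is a choice of block length and noise level for which the rate meets the upper bound, and an analysis that is uniform in all channel parameters.

## II. Problem Definition and Main Results

A satellite emits i.i.d. uniform bits $R^n$. Alice, Bob, and Eve receive $X^n$, $Y^n$, and $Z^n$ through independent memoryless channels. In each of $\ell$ rounds, Alice and then Bob send an authenticated public message, and both may use local randomness. From the transcript $F^{2\ell}$ and their own observations they compute keys $K_A,K_B\in\mathcal K$. Information is measured in nats, $h$ is the binary entropy function, $x^+=\max\{x,0\}$, and $u\sim v$ means $u/v\to1$.

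**Definition 1.** A rate $s$ is achievable if, for every $\delta>0$ and all large $n$, some protocol has $\ln|\mathcal K|\ge n(s-\delta)$ and
$$
\Pr[K_A\ne K_B]\le\delta,\qquad H(K_A)\ge\ln|\mathcal K|-\delta,\qquad I(K_A;F^{2\ell},Z^n)\le\delta .
$$
The SK capacity $S$ is the supremum of achievable rates, with no restriction on $\ell$.

We use two known bounds. The first is
$$
S\le I(X;Y|Z), \tag{1}
$$
from [1], [2]. For the second, let Bob generate a finite-valued $U$ from $Y$. Then a single message from Bob achieves the rate
$$
H(U|Z)-H(U|X). \tag{2}
$$
See [2], [3], and [12, Lemmas 1 and 2] for real-valued $Z$.

**Definition 2.** Alice's channel is *symmetric* if its output is equivalent to a pair $(a,\hat X)$ of the following form. The variable $a\in[0,1/2]$ is independent of $R$, and given $a$, the hard decision $\hat X$ is the output of a BSC with input $R$ and crossover probability $a$. For Bob we write $(b,\hat Y)$.

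A BSC is the case of constant $a$. An AWGN channel with antipodal inputs is symmetric, with or without a symmetric quantizer.

In the Gaussian model of [13], the satellite transmits $(-1)^Rw$. Eve's noise has variance $1$, and the noises of Alice and Bob have variance $Q>1$. Each party either keeps its real observation (soft, s) or keeps only its sign (hard, h). This gives four capacities
$$
S_{\rm hh},\quad S_{\rm sh},\quad S_{\rm hs},\quad S_{\rm ss},
$$
where the first subscript refers to Alice and Bob and the second to Eve. The quantized capacity of [13] at amplitude $w$ is $S_{\rm hh}$. Quantizing Eve's observation cannot reduce the capacity, so $S_{\rm hs}\le S_{\rm hh}$ and $S_{\rm ss}\le S_{\rm sh}$.

### A. Main Results

Theorem 1 is proved in Section III, and Theorems 2 and 3 are proved in Section IV. For a hard-decision Eve with crossover probability $\gamma$, define
$$
\lambda=\frac{\gamma}{(a+\gamma)(b+\gamma)},\qquad L=(\ln\lambda)^+,\qquad f(x)=x-\ln(1+x).
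$$

**Theorem 1.** *Let Alice and Bob have arbitrary symmetric channels, and let Eve have a BSC with crossover probability $0<\gamma\le1/2$. With $I=I(X;Y|Z)$, we have*
$$
I-\gamma\ln\Big(1+\frac I\gamma\Big)-11\gamma\;\le\;S\;\le\;I. \tag{3}
$$
*Moreover,*
$$
\gamma\,\mathbb E\big[(f(L)-6)^+\big]\;\le\;S\;\le\;I\;\le\;\gamma\big(\mathbb E[L]+5\big). \tag{4}
$$
*The lower bounds are achieved with $\ell=2$, and with $\ell=1$ if $a\le b$ are constants.*

Since $f$ is convex and $f(x)\sim x$ as $x\to\infty$, (4) gives the following.

**Corollary 1.** *Along any sequence of sources as in Theorem 1, $I/\gamma\to\infty$ if and only if $\mathbb E[L]\to\infty$. In that case*
$$
S\sim I(X;Y|Z)\sim\gamma\,\mathbb E[L].
$$

**Remark 1.** Consider the model of [1] with $a=b=\varepsilon\to0$ and $\gamma=\varepsilon^\theta$, where $1\le\theta<2$. The one-way capacity is zero, since each party's channel is a degraded version of Eve's. Corollary 1 gives
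$$
S\sim(2-\theta)\,\gamma\ln(1/\varepsilon),
$$
and two public messages suffice.

**Remark 2.** The lower bound in (3) is informative only when $I/\gamma$ is large. Since $I\le h(\gamma)$, this requires small $\gamma$. We have not optimized the constants.

We turn to the Gaussian model. Here $\gamma=\Phi(-w)$, where $\Phi$ is the standard normal distribution function.

**Theorem 2.** *Fix $Q>1$ and let $w\to\infty$.*

1. *If all three parties quantize, then*
$$
S_{\rm hh}\sim\Big(\frac1Q-\frac12\Big)w^2\gamma\quad(Q<2),\qquad S_{\rm hh}\sim\gamma\ln w\quad(Q=2),
$$
*and $S_{\rm hh}\le e^{-(1-1/Q+o(1))w^2}$ for $Q>2$.*

2. *If only Eve quantizes, then*
$$
S_{\rm sh}\sim\min\Big\{\frac12,\ \frac4Q-\frac12\Big\}\,w^2\gamma\qquad(Q<8),
$$
*and*
$$
S_{\rm sh}\ge\exp\Big[-\Big(\frac12+\frac{(Q-8)^2}{64Q}+o(1)\Big)w^2\Big]\qquad(Q\ge8). \tag{5}
$$
*The exponent in (5) is exact for $8\le Q\le24$. For $Q>24$, we have $S_{\rm sh}\le e^{-(1-8/Q+o(1))w^2}$.*

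Noiseless legitimate receivers would achieve Eve's equivocation $h(\gamma)=e^{-(1/2+o(1))w^2}$. By Theorem 2, the exponent $1/2$ survives exactly up to $Q=2$ with one-bit quantizers, and exactly up to $Q=8$ without them. The two thresholds differ by a factor of four, or 6 dB.

We next let Eve keep her real-valued observation.

**Theorem 3.** *Fix $Q>1$ and let $w\to\infty$. If no party quantizes and $Q<4$, then $S_{\rm ss}\sim H(R|Z)\sim\pi\gamma$. For $Q\ge4$,*
$$
S_{\rm ss}\ge\exp\Big[-\Big(\frac12+\frac{(Q-4)^2}{32Q}+o(1)\Big)w^2\Big].
$$

**Corollary 2.** *For $1<Q<2$, we have $S_{\rm hh}/S_{\rm sh}\to(2-Q)/Q$ as $w\to\infty$. For some $c=c(Q)>0$ and all large $w$,*
$$
S_{\rm hh}\le e^{-cw^2}S_{\rm sh}\quad(2<Q\le45),\qquad S_{\rm hs}\le e^{-cw^2}S_{\rm ss}\quad(2<Q\le21).
$$

The limit in Corollary 2 is read off from Theorem 2. For the inequalities, use $S_{\rm hs}\le S_{\rm hh}$ and compare exponents. The two differences are at least
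$$
\frac12-\frac1Q-\frac{((Q-8)^+)^2}{64Q}\qquad\text{and}\qquad\frac12-\frac1Q-\frac{((Q-4)^+)^2}{32Q},
$$
which are positive on the stated ranges.

## III. SK Capacity Bounds for a Hard-Decision Eavesdropper

We first treat constant $a$ and $b$. Write
$$
X=R\oplus A,\qquad Y=R\oplus B,\qquad Z=R\oplus C,
$$
where $A$, $B$, and $C$ are independent Bernoulli variables with means $a$, $b$, and $\gamma$. Denote $I(X;Y|Z)$ for this source by $I(a,b)$.

### A. Upper Bound

**Lemma 1.** *We have $I(a,b)\le16\gamma\lambda$ and $I(a,b)\le\gamma(L+5)$.*

*Proof.* The bit $Z$ is independent of $(A,B,C)$, so $I(a,b)=I(A\oplus C;B\oplus C)$. These two bits have means
$$
p=a+\gamma-2a\gamma\in\Big[\frac{a+\gamma}2,\frac12\Big],\qquad q=b+\gamma-2b\gamma\in\Big[\frac{b+\gamma}2,\frac12\Big],
$$
and covariance
$$
\kappa=\gamma(1-\gamma)(1-2a)(1-2b)\in\big[0,\min\{\gamma,1/4\}\big].
$$
Their joint law is the product law plus $\kappa$ on each diagonal cell and minus $\kappa$ on each off-diagonal cell. Bounding relative entropy by $\chi^2$-divergence gives
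$$
I(a,b)\le\frac{\kappa^2}{p(1-p)q(1-q)}\le16\gamma\lambda. \tag{6}
$$

For the second bound, let $\varphi(u)=(1+u)\ln(1+u)-u$. A cell with product mass $m$ and true mass $m+t$ contributes $m\varphi(t/m)$ to $I(a,b)$. We have $\varphi(u)\le u\ln(1+u)$ for $u\ge0$, and $\varphi(u)\le|u|$ for $-1\le u\le0$. Hence
$$
I(a,b)\le\kappa\ln\Big(1+\frac\kappa{pq}\Big)+\kappa\ln(1+4\kappa)+2\kappa\le\gamma\big(\ln(1+4\lambda)+\ln2+2\big).
$$
Finally, $\ln(1+4\lambda)\le L+\ln5$ and $\ln10<3$. ∎

### B. Lower Bound

The idea is as follows. The parity of a block of length $d$ tells Eve that she has made an error, but not where. This leaves her about $\ln d$ nats of uncertainty per error.

Suppose that Alice is the more reliable party. An error of hers passes the parity comparison only if the block contains a second error by her or by Bob. This has probability $O(d^2ab)$, whereas Eve errs with probability about $d\gamma$. So $d$ can be nearly as large as $\lambda$.

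Two further effects must be controlled. Bob's own double errors may be far more frequent than Eve's errors, but they raise Alice's and Eve's uncertainties equally and cancel. Also, an error of Alice's could be expensive to locate. Bob caps this cost at $O(\ln d)$ by adding noise of rate $1/d$.

**Lemma 2.** *Let $a\le b$, and let $d$ be an integer with $21\le d\le\lambda/2$. One round of public discussion achieves the rate*
$$
\gamma\Big(\ln d-3-\frac{7d}{\lambda}\ln d\Big).
$$

*Proof.* Put $\alpha=da$, $\beta=db$, and $g=d\gamma$. From the definition of $\lambda$,
$$
\beta+g\le\frac d\lambda\le\frac12,\qquad \frac{\alpha\beta}{g}=\frac{dab}{\gamma}\le\frac d\lambda,\qquad\alpha\le\beta. \tag{7}
$$
Bold letters denote blocks in $\{0,1\}^d$. We write $|\mathbf v|$ for the Hamming weight of $\mathbf v$ and $\sigma(\mathbf v)$ for its parity.

*The protocol.* For each block, Alice announces $\sigma(\mathbf X)$. Bob announces whether it equals $\sigma(\mathbf Y)$, that is, whether the event
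$$
G=\{\sigma(\mathbf A)=\sigma(\mathbf B)\}
$$
occurs. On $G$ he sets $\mathbf U=\mathbf Y\oplus\mathbf N$, where $\mathbf N$ has independent Bernoulli$(1/d)$ entries. Otherwise he sets $\mathbf U$ to a fixed symbol. In the same message he runs the one-way scheme (2) on the i.i.d. sequence of blocks. The resulting rate $s$ per satellite bit satisfies
$$
ds=\Pr[G]\,\Big(H(\mathbf U|\mathbf Z,\sigma(\mathbf X),G)-H(\mathbf U|\mathbf X,G)\Big). \tag{8}
$$
Conditioning on $G$ always means conditioning on the event. We have
$$
\Pr[G]=\frac{1+(1-2a)^d(1-2b)^d}2\ge\frac12,\qquad\Pr[G]\ge1-2\beta. \tag{9}
$$

Set $\mathbf V=\mathbf B\oplus\mathbf N$ and $T=\sigma(\mathbf A)$. Then
$$
\mathbf U=\mathbf X\oplus\mathbf A\oplus\mathbf V=\mathbf Z\oplus\mathbf C\oplus\mathbf V,\qquad\sigma(\mathbf X)=\sigma(\mathbf Z)\oplus\sigma(\mathbf C)\oplus T.
$$
Since $\mathbf R$ is uniform, each of $\mathbf X$ and $\mathbf Z$ is independent of $(\mathbf A,\mathbf B,\mathbf C,\mathbf N)$.

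*Eve's uncertainty.* We give Eve both $T$ and $|\mathbf C|$. Since $\mathbf C$ is independent of $(\mathbf A,\mathbf B,\mathbf N)$,
$$
\begin{aligned}
H(\mathbf U|\mathbf Z,\sigma(\mathbf X),G)&\ge H\big(\mathbf C\oplus\mathbf V\,\big|\,|\mathbf C|,T,G\big)\\
&=H(\mathbf V|T,G)+I\big(\mathbf C;\mathbf C\oplus\mathbf V\,\big|\,|\mathbf C|,T,G\big).
\end{aligned}\tag{10}
$$
In the last term we keep only the contribution of $|\mathbf C|=1$. This event has probability $g(1-\gamma)^{d-1}\ge g(1-g)$.

Condition on $|\mathbf C|=1$ and on $G$. Then $\mathbf C$ is the unit vector at a uniform position $J$ that is independent of $(\mathbf V,T)$. Let $\mathbf W=\mathbf C\oplus\mathbf V$. By (7) and (9),
$$
\mathbb E|\mathbf V|\le\frac{\beta}{\Pr[G]}+1\le2 .
$$
Hence $\mathbb E|\mathbf W|\le3$ and $\Pr[W_J=0]=\mathbb E|\mathbf V|/d\le2/d$.

The numbers $(W_j+1/d)/(|\mathbf W|+1)$, for $j=1,\dots,d$, form a probability distribution. Bounding entropy by cross-entropy, we get
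$$
H(J|\mathbf W)\le\mathbb E\ln(1+|\mathbf W|)+\Pr[W_J=0]\ln d\le\ln4+\frac{2\ln d}d<3 .
$$
Thus $I(J;\mathbf W|T)\ge\ln d-3$, which is positive because $d\ge21$. Substituting in (10),
$$
H(\mathbf U|\mathbf Z,\sigma(\mathbf X),G)\ge H(\mathbf V|T,G)+g(1-g)(\ln d-3). \tag{11}
$$

*Alice's uncertainty.* We have $H(\mathbf U|\mathbf X,G)=H(\mathbf A\oplus\mathbf V|G)$. Let $\mu$ be the law of $\mathbf V$ given $\sigma(\mathbf B)=0$. It is also the law of $\mathbf V$ given $G$ and $T=0$.

The law $\mu$ is a mixture of shifts of the law of $\mathbf N$. Flipping one coordinate therefore changes $\mu$ by a factor of at most $d$, so
$$
-\ln\mu(\mathbf u\oplus\mathbf v)\le-\ln\mu(\mathbf v)+|\mathbf u|\ln d\qquad\text{for all }\mathbf u,\mathbf v. \tag{12}
$$
Also,
$$
\mu(\mathbf 0)\ge\Pr[\mathbf B=\mathbf 0]\Pr[\mathbf N=\mathbf 0]\ge(1-\beta)(1-1/d)^d\ge1/8 .
$$
Write $\mathbb E[\,\cdot\,;\mathcal A]$ for expectation restricted to an event $\mathcal A$. Bounding entropy by cross-entropy with $\mu$ and applying (12),
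$$
\begin{aligned}
\Pr[G]\,H(\mathbf A\oplus\mathbf V|G)\le{}&\mathbb E\big[|\mathbf A|;G\big]\ln d+\mathbb E\big[-\ln\mu(\mathbf V);G,T=0\big]\\
&+\mathbb E\big[-\ln\mu(\mathbf V);G,T=1\big].
\end{aligned}\tag{13}
$$
We bound the three terms in turn.

For the first term, if $A_i=1$ then $G$ requires another nonzero entry in $\mathbf A$ or $\mathbf B$. Hence $\mathbb E[|\mathbf A|;G]\le\alpha(\alpha+\beta)\le2\alpha\beta$.

The second term equals $\Pr[G,T=0]\,H(\mu)$, which is at most $\Pr[G]\,H(\mathbf V|T,G)$.

For the third term, both $\mathbf A$ and $\mathbf B$ have odd weight, so $\Pr[G,T=1]\le\alpha\beta$. Moreover,
$$
\mathbb E\big[|\mathbf V|;G,T=1\big]\le\Pr[T=1]\,\mathbb E|\mathbf B|+\Pr[G,T=1]\,\mathbb E|\mathbf N|\le2\alpha\beta .
$$
By (12) with $\mathbf v=\mathbf 0$, the third term is at most $\alpha\beta\ln8+2\alpha\beta\ln d$.

Since $d\ge8$, these three bounds give
$$
\Pr[G]\,H(\mathbf U|\mathbf X,G)\le\Pr[G]\,H(\mathbf V|T,G)+5\alpha\beta\ln d. \tag{14}
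$$

*The rate.* Insert (11) and (14) into (8). The terms $H(\mathbf V|T,G)$ cancel, and (9) gives
$$
ds\ge(1-2\beta)\,g(1-g)(\ln d-3)-5\alpha\beta\ln d .
$$
Dividing by $g=d\gamma$ and using (7),
$$
\frac s\gamma\ge\ln d-3-\Big(2\beta+g+\frac{5\alpha\beta}g\Big)\ln d\ge\ln d-3-\frac{7d}\lambda\ln d .\qquad∎
$$

### C. Proof of Theorem 1

First let $a$ and $b$ be constants. Exchanging the roles of the parties if necessary, assume $a\le b$. We claim that the rate
$$
\gamma\,(f(L)-6)^+ \tag{15}
$$
is achievable.

We may assume $f(L)>6$. Then $L>6$ and $\lambda/L\ge e^{f(L)}>e^6$. Take $d=\lfloor\lambda/(7L)\rfloor$, so that $57\le d\le\lambda/2$. This choice gives $(7d/\lambda)\ln d\le1$ and
$$
\ln d\ge L-\ln L-\ln7-\ln\frac{58}{57}\ge f(L)-2 .
$$
Lemma 2 now yields (15).

For general symmetric channels, partition $[0,1/2]$ into finitely many intervals of length at most $\eta$. For each sample, Alice and Bob announce the intervals that contain $a$ and $b$. These labels are independent of $(R,Z)$.

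Given the labels, the samples are independent. Within each class of samples with the same pair of labels, the hard decisions form a BSC source. Its crossover probabilities are within $\eta$ of the values of $a$ and $b$ in that class.

The parties apply (15) to each class separately and concatenate the keys. By the law of large numbers, they achieve the average of (15) over the classes. For fixed $\gamma>0$, the function (15) is uniformly continuous in $(a,b)\in[0,1/2]^2$. Letting $\eta\to0$ proves the first inequality in (4).

Four messages suffice for this. Alice sends her labels. Bob sends his labels, together with the parities for the classes in which he is more reliable. Alice answers these and sends the parities for the other classes. Bob then answers those.

The second inequality in (4) is (1). For the third, note that $a$ is independent of $(Y,Z)$ and that $b$ is independent of $(X,Z)$. The chain rule gives
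$$
I=\mathbb E[I(a,b)], \tag{16}
$$
and Lemma 1 gives $I\le\gamma(\mathbb E[L]+5)$.

Finally, $f$ is convex, increasing, and 1-Lipschitz on $[0,\infty)$. Hence (4) implies
$$
S\ge\gamma\big(f(\mathbb E[L])-6\big)\ge\gamma\big(f(I/\gamma)-11\big),
$$
which is the lower bound in (3). ∎

## IV. SK Capacities at High SNR

Throughout this section $Q>1$ is fixed and $w\to\infty$. The hard decisions of Eve and of the legitimate parties have error probabilities
$$
\gamma=\Phi(-w)\sim\frac{e^{-w^2/2}}{w\sqrt{2\pi}},\qquad\varepsilon=\Phi\Big(-\frac w{\sqrt Q}\Big)\sim\frac{\sqrt Q\,e^{-w^2/(2Q)}}{w\sqrt{2\pi}} .
$$
An unquantized observation $X$ has log-likelihood ratio $\Lambda=2wX/Q$ and gives $a=1/(1+e^{|\Lambda|})$. The law of $|\Lambda|$ does not depend on $R$. We may therefore compute it with $+w$ transmitted, in which case $\Lambda$ is normal with mean $2w^2/Q$ and variance $4w^2/Q$. For fixed $c\ge2/Q$, the Gaussian tail estimate gives
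$$
\Pr\big[|\Lambda|\ge cw^2+o(w^2)\big]\ge\exp\Big[-\Big(\frac Q8\Big(c-\frac2Q\Big)^2+o(1)\Big)w^2\Big]. \tag{17}
$$

### A. Proof of Theorem 2

*Part 1.* Here $a=b=\varepsilon$ and $\gamma=o(\varepsilon)$, so
$$
\lambda\sim\frac{\gamma}{\varepsilon^2}\sim\frac{w\sqrt{2\pi}}Q\,e^{(1/Q-1/2)w^2}.
$$
Thus $L\sim(1/Q-1/2)w^2$ for $Q<2$, and $L\sim\ln w$ for $Q=2$. Corollary 1 applies in both cases. For $Q>2$, (1) and Lemma 1 give $S_{\rm hh}\le16\gamma\lambda$, which is the stated bound.

*Part 2, $Q<8$.* We have $-w^{-2}\ln(a+\gamma)\to\min\{2/Q,1/2\}$ in probability, and the same holds for $b$. Hence
$$
\frac L{w^2}\to\min\Big\{\frac4Q-\frac12,\ \frac12\Big\}
$$
in probability. Since $0\le L\le\ln(1/\gamma)=O(w^2)$, the convergence also holds in mean. Corollary 1 gives the claim.

*Part 2, lower bound for $Q\ge8$.* Consider the event that both parties have $|\Lambda|\ge\frac12\ln(1/\gamma)+6$. On this event, for large $w$, each of $a$, $b$, and $\gamma$ is at most $e^{-6}\sqrt\gamma$. Then $\lambda\ge e^{12}/4$, and so $f(L)\ge7$.

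By (4), $S_{\rm sh}$ is at least $\gamma$ times the probability of this event. Applying (17) to each party with $c=1/4$ proves (5).

*Part 2, upper bound for $Q\ge8$.* By Lemma 1 and $L\le\ln(1/\gamma)$, for every $t\in[0,1]$,
$$
I(a,b)\le\gamma\Big(16+\ln\frac1\gamma\Big)\min\{1,\lambda\}\le\gamma\Big(16+\ln\frac1\gamma\Big)\Big(\frac\gamma{ab}\Big)^{t}.
$$
Moreover,
$$
\mathbb E[a^{-t}]\le\mathbb E\big[1+e^{t\Lambda}+e^{-t\Lambda}\big]\le3e^{2t(1+t)w^2/Q}.
$$
Since $a$ and $b$ are independent, (1) and (16) give
$$
S_{\rm sh}\le\exp\Big[-\Big(\frac{1+t}2-\frac{4t(1+t)}Q+o(1)\Big)w^2\Big].
$$
For $8\le Q\le24$, the choice $t=(Q-8)/16$ gives the exponent in (5). For $Q>24$, the choice $t=1$ gives $1-8/Q$. ∎

### B. Proof of Theorem 3

By (1), $S_{\rm ss}\le I(X;Y|Z)\le H(R|Z)$. With $+w$ transmitted, Eve's log-likelihood ratio is normal with mean $2w^2$ and variance $4w^2$. Therefore
$$
H(R|Z)=\frac{e^{-w^2/2}}{2w\sqrt{2\pi}}\int_{-\infty}^\infty e^{u/2-u^2/(8w^2)}\ln(1+e^{-u})\,du .
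$$
By monotone convergence, the integral tends to $\int_0^\infty x^{-3/2}\ln(1+x)\,dx=2\pi$. Hence $H(R|Z)\sim\pi\gamma$.

For the lower bound we use the reliability selection of [12] with a single threshold. Alice announces the samples with $|\Lambda|\ge\tau$, where $\tau=w^2/2+w$, and the others are discarded. The selection is independent of $(R,Y,Z)$, and on the retained samples $\Pr[\hat X\ne R]\le e^{-\tau}$.

Apply (2) to the retained samples with $U=\hat Y$. Since $\hat Y$ is independent of $(\hat X,Z)$ given $R$,
$$
\begin{aligned}
H(\hat Y|Z)-H(\hat Y|\hat X)&=I(\hat Y;R|Z)-I(\hat Y;R|\hat X)\\
&\ge H(R|Z)-H(R|\hat Y,Z)-h(e^{-\tau}).
\end{aligned}
$$
The last term is at most $(\tau+1)e^{-\tau}=o(\gamma)$.

For the middle term, the inequality $h(p)\le2\sqrt{p(1-p)}$ bounds $H(R|\hat Y,Z)$ by the Bhattacharyya coefficient of the channel from $R$ to $(\hat Y,Z)$. That coefficient is $2\sqrt{\varepsilon(1-\varepsilon)}\,e^{-w^2/2}=o(\gamma)$. Consequently,
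$$
S_{\rm ss}\ge(1-o(1))\,\Pr[|\Lambda|\ge\tau]\,H(R|Z).
$$
For $Q<4$ the probability tends to one. For $Q\ge4$, apply (17) with $c=1/2$. ∎

**Remark 3.** Inequality (6) also shows why the separation must be sought at high SNR, and not in the scaling in $Q$ conjectured in [13]. We have $p(1-p)\ge a(1-a)$ and $q(1-q)\ge b(1-b)$. Also,
$$
\mathbb E\Big[\frac{(1-2a)^2}{a(1-a)}\Big]=4\,\mathbb E\Big[\sinh^2\frac\Lambda2\Big]=e^{4w^2/Q}-1 .
$$
Hence (6) and (16) give $S_{\rm ss}\le S_{\rm sh}\le\gamma^2(e^{4w^2/Q}-1)^2$. Using $\gamma\le\frac12e^{-w^2/2}$ and $e^x-1\le xe^x$, we obtain for all $Q\ge16$ and all $w>0$ that
$$
S_{\rm ss}\le\frac{4w^4e^{-w^2/2}}{Q^2}\le\frac9{Q^2}.
$$

## V. Conclusion

We showed that, for symmetric legitimate channels and a hard-decision Eve, the multiple-round SK capacity of the satellite model is within $\gamma\ln(1+I/\gamma)+11\gamma$ nats of $I=I(X;Y|Z)$. This gives the capacity to first order whenever $I/\gamma\to\infty$, including cases where one-way communication yields no key. In the Gaussian model at high SNR, against the same Eve, one-bit quantization by Alice and Bob lowers from $8$ to $2$ the largest ratio $Q$ at which the capacity keeps the exponent of Eve's equivocation.

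Our bounds do not determine the capacity up to a constant factor when $I/\gamma\to0$. In particular, the exponents of $S_{\rm hh}$ for $Q>2$ and of $S_{\rm sh}$ for $Q>24$ are not settled here. When Eve does not quantize, we have shown only that the threshold for the exponent $1/2$ lies in $[4,8]$ for soft legitimate receivers and is at most $2$ for hard ones. We conjecture that these two thresholds are $4$ and $1$.
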